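# A Short Proof of the Degree-Theoretic Existence Theorem for Weakly Homogeneous Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite-dimensional generalized variational inequalities defined by two weakly homogeneous maps of positive degrees. Zheng, Huang and Bai, extending a theorem of Gowda and Sossa, showed under certain domain conditions that such a problem has a nonempty compact solution set if its recession problem has only the zero solution and that solution has nonzero index. We give a short proof of their theorem, including its conclusion on the degree. Multiplying one of the two maps by a positive constant changes neither the solutions nor the degree. For a suitable constant, the natural maps of the two problems are so close on a large sphere that Rouché's principle applies. Apart from basic properties of the Brouwer degree, projections and recession cones, the proof is self-contained.

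**Keywords** Weakly homogeneous map · Generalized variational inequality · Recession cone · Brouwer degree · Rouché's principle

**Mathematics Subject Classification** 65K10 · 90C33 · 47H11

## 1 Introduction

Degree theory is a standard source of existence theorems for variational inequalities [2], and it applies equally to the generalized variational inequality (GVI) of Noor [8]. When the maps involved have homogeneous leading terms, one would like to decide solvability from these terms and the recession cone of the constraint set.

Gowda [3] obtained a criterion of this kind for polynomial complementarity problems. Gowda and Sossa [4, Theorem 4.1] extended it to weakly homogeneous variational inequalities on closed convex sets. Zheng, Huang and Bai [10, Theorem 3.1] then proved it for weakly homogeneous generalized variational inequalities (WHGVIs), and derived the other existence results of their paper from it.

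The proof in [10] follows the method of [4]. It deforms both maps into their leading terms while moving the constraint set along $tK+K^\infty$. This requires a lemma from [4] on the joint continuity of the projection onto the moving set. It also requires a bound on the solutions of all the intermediate problems. That bound is obtained by taking an unbounded sequence of solutions, checking that it lies in the correct domain, passing to the limit in the inequalities, and proving feasibility of the limit in two cases.

We replace this deformation by one estimate on a sphere. The paper contains the following.

(I) A short proof of [10, Theorem 3.1] at full strength. The only conditions on domains that the argument uses are those needed to pose the problem and its recession problem. It gives equality of the degree and the index whenever the recession problem has only the zero solution, an equality that is implicit in the proof in [10] under the hypotheses made there.

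(II) A short deduction of the Harker–Pang-type and copositivity theorems [10, Theorems 3.2 and 3.8], which assume in addition that the leading term of the constraint map is injective.

The ingredients have precedents. Comparing a vector field with its principal part on large spheres is classical [6]. For the nonnegative orthant, Gowda rescales the two arguments of the minimum map separately [3, Proposition 2.1], and uses both the nearness property of the degree and its invariance under positive factors [3, Remarks 2 and 3]. The limit of projections in Lemma 2.3 below is known as well: it is the endpoint case of the continuity lemma of [4], and it also appears in [1, Proposition 3.2]. We prove it directly. Our contribution is to combine these ideas so that no intermediate problem has to be estimated.

Section 2 fixes the notation and gives three lemmas. Section 3 proves the theorem and its consequences, and Sect. 4 concludes.

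## 2 Preliminaries

Let $H\neq\{0\}$ be a finite-dimensional real Hilbert space, $C\subseteq H$ a closed convex cone, and $K\subseteq H$ a nonempty closed convex set. We write $B_r$ for the open ball of radius $r$ about $0$.

The projection $\Pi_K$ onto $K$ is nonexpansive, and

$$
p=\Pi_K(z)\iff p\in K\ \text{ and }\ \langle p-z,\,y-p\rangle\ge 0\quad\forall\, y\in K. \tag{1}
$$

The projection onto a closed convex cone commutes with multiplication by positive scalars. The recession cone $K^\infty$ consists of all limits of sequences $y_k/t_k$ with $y_k\in K$ and $t_k\to\infty$. It is a closed convex cone, and $K+K^\infty\subseteq K$ [9, Sect. 8].

As in [4], a continuous map $f:C\to H$ is *weakly homogeneous of degree* $\delta>0$ if there is a continuous map $f^\infty:C\to H$, called its *leading term*, such that $f^\infty(\lambda x)=\lambda^\delta f^\infty(x)$ for all $\lambda>0$ and $x\in C$, and $f(x)-f^\infty(x)=o(\|x\|^\delta)$ as $\|x\|\to\infty$ in $C$. For each $\varepsilon>0$ there is then a constant $M$ with $\|f(x)-f^\infty(x)\|\le M+\varepsilon\|x\|^\delta$ on $C$. Consequently,

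$$
r^{-\delta}f(rx)\to f^\infty(x)\quad\text{as } r\to\infty,\ \text{uniformly on bounded subsets of } C. \tag{2}
$$

The same definition, with $C=H$, applies to maps on the whole space.

Let $f:C\to H$ and $g:H\to H$ be continuous, with $g^{-1}(K)\subseteq C$. The solution set of $\mathrm{GVI}(f,g,K)$ is

$$
\mathrm{SOL}(f,g,K):=\{x\in H:\ g(x)\in K,\ \ \langle f(x),\,y-g(x)\rangle\ge0\ \ \forall\, y\in K\}.
$$

For a continuous map $G:H\to H$, the associated *natural map* is

$$
(G,g)^{nat}_K(x):=g(x)-\Pi_K\big(g(x)-G(x)\big).
$$

We use the following standard properties of the Brouwer degree; see [2, Sect. 2.1] and [7].

**Lemma 2.1** *Let $\Omega\subseteq H$ be bounded and open, and let $\phi,\psi:\mathrm{cl}\,\Omega\to H$ be continuous with no zeros on $\partial\Omega$.*

(a) *If $\deg(\phi,\Omega,0)\ne0$, then $\phi$ has a zero in $\Omega$.*

(b) *If an open set $\Omega'\subseteq\Omega$ contains all zeros of $\phi$, then $\deg(\phi,\Omega',0)=\deg(\phi,\Omega,0)$.*

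(c) *If $\phi$ and $\psi$ are joined by a continuous homotopy with no zeros on $\partial\Omega$, then $\deg(\phi,\Omega,0)=\deg(\psi,\Omega,0)$.*

(d) *If $\phi$ is injective and has a zero in $\Omega$, then $\deg(\phi,\Omega,0)=\pm1$.*

Applied to the segment from $\psi$ to $\phi$, part (c) gives *Rouché's principle*: the two degrees agree if $\|\phi-\psi\|<\|\psi\|$ on $\partial\Omega$. By (b), a continuous map $\phi:H\to H$ has the same degree on all bounded open sets containing its zero set. When the zero set is $\{0\}$, this degree is denoted by $\mathrm{ind}(\phi,0)$. Part (d) is needed only in Sect. 3.2.

The next lemma allows us to rescale $f$ and to choose its extension freely.

**Lemma 2.2** *Let $f:C\to H$ and $g:H\to H$ be continuous, with $g^{-1}(K)\subseteq C$. Let $\mathscr G$ be the set of continuous maps $G:H\to H$ that agree on $C$ with a positive constant multiple of $f$. For every $G\in\mathscr G$, the zero set of $(G,g)^{nat}_K$ is $\mathrm{SOL}(f,g,K)$. If a bounded open set $\Omega$ contains $\mathrm{SOL}(f,g,K)$, then $\deg((G,g)^{nat}_K,\Omega,0)$ is the same for all $G\in\mathscr G$.*

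*Proof* By (1), $x$ is a zero exactly when $g(x)\in K$ and $\langle G(x),y-g(x)\rangle\ge0$ for all $y\in K$. Since $g(x)\in K$ forces $x\in C$, we may replace $G(x)$ by $f(x)$ in this condition. This proves the first assertion. The set $\mathscr G$ is convex, so the second follows from Lemma 2.1(c), applied to the natural maps along a segment in $\mathscr G$. □

The projection itself obeys a limit relation of the form (2).

**Lemma 2.3** *As $\lambda\to\infty$, the maps $P_\lambda(z):=\lambda^{-1}\Pi_K(\lambda z)$ converge to $\Pi_{K^\infty}$ uniformly on bounded sets.*

*Proof* All these maps are nonexpansive, so pointwise convergence suffices. Fix $z\in H$ and $a\in K$. For every $v\in K^\infty$ we have $a+\lambda v\in K$, and hence

$$
\|z-P_\lambda(z)\|\le\|z-v-a/\lambda\|.
$$

Taking $v=0$ shows that $P_\lambda(z)$ stays bounded as $\lambda\to\infty$. Any cluster point $p$ belongs to $K^\infty$ by the definition of that cone, and satisfies $\|z-p\|\le\|z-v\|$ for all $v\in K^\infty$. Thus $p=\Pi_{K^\infty}(z)$. □

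## 3 Existence and Compactness of Solutions to WHGVIs

In this section, $f:C\to H$ and $g:H\to H$ are weakly homogeneous of degrees $\delta_1>0$ and $\delta_2>0$, respectively. The maps $F,F^\infty:H\to H$ are arbitrary continuous extensions of $f$ and $f^\infty$. We call $\mathrm{GVI}(f^\infty,g^\infty,K^\infty)$ the *recession problem*. The original problem and the recession problem are both defined when

$$
g^{-1}(K)\subseteq C\qquad\text{and}\qquad (g^\infty)^{-1}(K^\infty)\subseteq C. \tag{3}
$$

### 3.1 The Degree-Theoretic Result

**Theorem 3.1** *Suppose that (3) holds and $\mathrm{SOL}(f^\infty,g^\infty,K^\infty)=\{0\}$. Then $\mathrm{SOL}(f,g,K)$ is compact, and for every bounded open set $\Omega$ containing it,*

$$
\deg\big((F,g)^{nat}_K,\Omega,0\big)=\mathrm{ind}\big((F^\infty,g^\infty)^{nat}_{K^\infty},0\big). \tag{4}
$$

*In particular, $\mathrm{SOL}(f,g,K)$ is nonempty if this index is nonzero.*

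*Proof* For $r>0$, put

$$
\Phi_r:=\big(r^{\delta_2-\delta_1}f\circ\Pi_C,\ g\big)^{nat}_K,\qquad
\Psi_r:=\big(r^{\delta_2-\delta_1}f^\infty\circ\Pi_C,\ g^\infty\big)^{nat}_{K^\infty}.
$$

By Lemma 2.2, the zero set of $\Phi_r$ is $S:=\mathrm{SOL}(f,g,K)$, and that of $\Psi_r$ is $\{0\}$. In particular, $m:=\min_{\|u\|=1}\|\Psi_1(u)\|>0$.

For $\|u\|=1$, write $z_r(u):=r^{-\delta_2}g(ru)-r^{-\delta_1}f(r\Pi_C(u))$. Homogeneity gives

$$
r^{-\delta_2}\Psi_r(ru)=\Psi_1(u),\qquad
r^{-\delta_2}\Phi_r(ru)=r^{-\delta_2}g(ru)-P_{r^{\delta_2}}\big(z_r(u)\big).
$$

As $r\to\infty$, (2) shows that $r^{-\delta_2}g(ru)\to g^\infty(u)$ and $z_r(u)\to g^\infty(u)-f^\infty(\Pi_C(u))$, uniformly on the unit sphere. These limits are bounded there, so Lemma 2.3 and the nonexpansiveness of $P_\lambda$ give $r^{-\delta_2}\Phi_r(ru)\to\Psi_1(u)$ uniformly as well. Hence there is $R>0$ such that

$$
\|\Phi_r(x)-\Psi_r(x)\|<m\,r^{\delta_2}\le\|\Psi_r(x)\|\qquad\text{whenever }\|x\|=r\ge R. \tag{5}
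$$

By (5), no point of norm $r\ge R$ is a zero of $\Phi_r$. The closed set $S$ therefore lies in $B_R$ and is compact. Moreover,

$$
\deg\big((F,g)^{nat}_K,B_R,0\big)=\deg(\Phi_R,B_R,0)=\deg(\Psi_R,B_R,0)=\mathrm{ind}\big((F^\infty,g^\infty)^{nat}_{K^\infty},0\big),
$$

where the outer equalities are Lemma 2.2 and the middle one is Rouché's principle applied to (5). Lemma 2.1(b) lets us replace $B_R$ by $\Omega$ on the left, and Lemma 2.1(a) gives the last assertion. □

To recover the theorem of Zheng, Huang and Bai, it remains only to check that their hypotheses imply (3).

**Theorem 3.2** ([10, Theorem 3.1]) *Suppose that $K\subseteq C$, $g^{-1}(C)\subseteq C$, and $g(x)-g^\infty(x)\in C$ for all $x$ of sufficiently large norm. If $\mathrm{SOL}(f^\infty,g^\infty,K^\infty)=\{0\}$ and $\mathrm{ind}((F^\infty,g^\infty)^{nat}_{K^\infty},0)\ne0$, then $\mathrm{SOL}(f,g,K)$ is nonempty and compact, and $\deg((F,g)^{nat}_K,\Omega,0)\ne0$ for every bounded open set $\Omega$ containing it.*

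*Proof* We have $g^{-1}(K)\subseteq g^{-1}(C)\subseteq C$. Also $K^\infty\subseteq C$, because $C$ is a closed cone containing $K$. If $x\ne0$ and $g^\infty(x)\in K^\infty$, then for large $\lambda$,

$$
g(\lambda x)=\lambda^{\delta_2}g^\infty(x)+\big(g(\lambda x)-g^\infty(\lambda x)\big)\in C+C=C.
$$

Thus $\lambda x\in C$, and so $x\in C$. Since also $0\in C$, condition (3) holds and Theorem 3.1 applies. □

**Remark 3.1** The factor $r^{\delta_2-\delta_1}$ is what makes a direct comparison possible. For $K=\mathbb R_+$, $g(x)=x$ and $f(x)=x^3$, the natural map is $\min\{x,x^3\}$. It grows linearly in one direction and cubically in the other, so it has no homogeneous leading term vanishing only at the origin. The factor gives $f$ and $g$ the same scale on the sphere of radius $r$, and Lemma 2.2 shows that inserting it does not affect the degree.

### 3.2 Harker–Pang-Type Condition and Copositivity

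Assume (3). Following [10], we say that $f^\infty$ is *copositive with respect to $g^\infty$ on $K^\infty$* if $\langle f^\infty(x),g^\infty(x)\rangle\ge0$ whenever $g^\infty(x)\in K^\infty$. It satisfies the *Harker–Pang condition with respect to $g^\infty$ on $K^\infty$* (cf. [5]) if, for some $x^*$ with $g^\infty(x^*)\in K^\infty$, the set

$$
L:=\{g^\infty(x):\ g^\infty(x)\in K^\infty,\ \ \langle f^\infty(x),\,g^\infty(x)-g^\infty(x^*)\rangle<0\}
$$

is bounded. The following corollary contains [10, Theorems 3.2 and 3.8]. The homotopy in its proof is the usual one for copositive maps.

**Corollary 3.1** *Suppose that (3) holds, $\mathrm{SOL}(f^\infty,g^\infty,K^\infty)=\{0\}$, and $g^\infty$ is injective. If $f^\infty$ is copositive, or satisfies the Harker–Pang condition, with respect to $g^\infty$ on $K^\infty$, then $\mathrm{SOL}(f,g,K)$ is nonempty and compact, and the degree in (4) is $\pm1$.*

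*Proof* The Harker–Pang condition implies copositivity. Indeed, suppose that $g^\infty(x)\in K^\infty$ and $\langle f^\infty(x),g^\infty(x)\rangle<0$. Then $g^\infty(x)\neq0$, and for all large $\lambda$,

$$
\langle f^\infty(\lambda x),\,g^\infty(\lambda x)-g^\infty(x^*)\rangle=\lambda^{\delta_1}\langle f^\infty(x),\,\lambda^{\delta_2}g^\infty(x)-g^\infty(x^*)\rangle<0 .
$$

So $L$ contains $\lambda^{\delta_2}g^\infty(x)$ for all large $\lambda$ and is unbounded.

We may therefore assume copositivity. Consider

$$
\mathscr H(\cdot,t):=\big(tF^\infty+(1-t)g^\infty,\ g^\infty\big)^{nat}_{K^\infty},\qquad 0\le t\le1 .
$$

By hypothesis, $\mathscr H(\cdot,1)$ vanishes only at $0$. If $\mathscr H(x,t)=0$ with $t<1$, then $g^\infty(x)\in K^\infty$, so $x\in C$, and (1) with $y=0$ gives

$$
t\langle f^\infty(x),g^\infty(x)\rangle+(1-t)\|g^\infty(x)\|^2\le0 .
$$

Hence $g^\infty(x)=0$, and $x=0$ by injectivity. Since $\mathscr H(\cdot,0)=g^\infty$, parts (c) and (d) of Lemma 2.1 show that the index in (4) equals $\mathrm{ind}(g^\infty,0)=\pm1$. Theorem 3.1 completes the proof. □

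**Remark 3.2** If $K$ is compact, then $K^\infty=\{0\}$, and the hypotheses of Corollary 3.1 reduce to $g^{-1}(K)\subseteq C$ and the injectivity of $g^\infty$. This gives the Hartman–Stampacchia-type result [10, Theorem 3.6].

## 4 Conclusions

For weakly homogeneous maps of positive degrees satisfying (3), and a recession problem with only the zero solution, inequality (5) gives both the boundedness of the solution set and the equality of degree and index. This proves the main theorem of [10] and, with $g$ the identity, the corresponding positive-degree theorem of [4]. The argument depends on the constant $m$ being positive, so it does not address recession problems with nonzero solutions, such as those allowed in [10, Theorems 3.7 and 3.10].
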